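# Risk-sensitive Bandits: Optimal Fixed-instance Regret Exponents for Arm Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In a risk-sensitive bandit, the learner maximizes a distortion riskmetric of the mixture of arms it has played. For a riskmetric with Hölder exponent $q$, Tatlı et al. (2025a) bound the regret on a fixed instance by $O((\log T/T)^\nu)$ with $\nu<q/2$, under a gap condition. This paper removes the gap condition and finds the optimal exponents. (i) Every $q$-Hölder distortion admits regret $O(T^{-q/2})$. (ii) For quasi-analytic distortions, concave or not, an anytime algorithm has regret $O((\ell(T)/T)^q)$, where $\ell(T)/\log T$ may diverge arbitrarily slowly. (iii) Both exponents are optimal, and for $q=1$ quasi-analyticity is the exact smoothness threshold for the faster rate. The bounds allow tied, degenerate and boundary optima, as well as heavy-tailed arms.

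## 1 MOTIVATION & OVERVIEW

A distortion function $h:[0,1]\to[0,1]$ with $h(0)=0$ assigns to each distribution $\mathbb Q$ on $[0,\infty)$ the *distortion riskmetric* (DR)
$$U_h(\mathbb Q)=\int_0^\infty h\big(\mathbb Q((x,\infty))\big)\,dx .$$
Examples include the mean, conditional value-at-risk (CVaR) and Gini deviation. Since $U_h$ is generally nonlinear, a mixture of arms can be better than every solitary arm.

**Risk-sensitive bandits.** Cassel et al. (2018) studied risk criteria for which a solitary arm suffices. Tatlı et al. (2025a) introduced the mixture problem for DRs. Their bounds hold on a fixed instance beyond an instance-dependent horizon. They depend on $q$, on a Hölder exponent $r$ at the optimum, and on an exponent $\beta$, assumed to exist, for the gap between the two best points of a grid. Their upper-confidence bound (UCB) algorithm has regret exponent $rq/(2\beta+2q)<q/2$ (their Theorem 4). Their explore-then-commit (ETC) algorithm must know the gap and has exponent $rq/(2\beta+r)\le q/3$ (their Theorem 2). They leave lower bounds open.

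**Contributions.** We raise the exponent to $q/2$ for all Hölder distortions and to $q$ for quasi-analytic ones, with no condition on $r$ or $\beta$. We prove matching lower bounds on instances that do not change with $T$. For every DR in Table 1 of Tatlı et al. (2025a), this determines the rate up to a constant or an arbitrarily slowly growing factor.

**Table 1.** Regret on fixed sub-Gaussian instances. In the last two rows, the lower bound holds for some $h$ in the class.

| Distortion riskmetric | Earlier UCB exponent | Upper bound | Lower bound |
|---|---|---|---|
| Mean, dual power, quadratic | $\le 1/4$ | $\ell(T)/T$ | $\log T/T$ |
| Gini deviation, $u(1-u)$ | $\le 1/3$ | $\ell(T)/T$ | $\log T/T$ |
| Proportional hazard, $\sqrt u$ | $\le 1/8$ | $\ell(T)/T$ | $\log T/T$ |
| Wang's right-tail deviation, $\sqrt u-u$ | $\le 1/6$ | $\ell(T)/T$ | $\log T/T$ |
| CVaR, mean-median deviation, inter-ES range | $\le 1/4$ | $T^{-1/2}$ | $T^{-1/2}$ |
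| Non-concave, analytic on $[0,1]$ | $<1/2$ | $\ell(T)/T$ | not $O(\log T/T)$ |
| Quasi-analytic, exponent $q$ | $<q/2$ | $(\ell(T)/T)^q$ | $(\log T/T)^q$ |
| Hölder, exponent $q$ | $<q/2$ | $T^{-q/2}$ | $T^{-q/2}$ |

**Key observations.** Pulls cannot be undone, so exploring an arm outside the optimal mixture is costly. However, slightly more than $\log T$ pulls locate a small box containing an optimal mixture. The lower corner of that box gives a linear number of pulls that can be made safely.

A flat optimum can also be easier to locate through higher derivatives. Suppose the value of a mixture is $\text{const}-(\alpha-z)^4$. Maximizing a $T^{-1/2}$-accurate estimate can miss $z$ by $T^{-1/6}$. Solving for the zero of the third derivative misses it by only $T^{-1/2}$.

**Technical challenge of learning degenerate mixtures.** The learner knows neither the optimal support nor which equations to solve, and the optimal set may be singular or disconnected. We show that one countable list contains suitable equations for every instance, and that they can be identified from few samples.

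**Organization.** Section 2 gives the model, Section 3 the algorithms and Section 4 the guarantees. The appendices contain all proofs.

## 2 DR-CENTRIC FRAMEWORK

**Bandit model.** Arm $i\in[K]$ has an unknown distribution $\mathbb F_i$ on $[0,\infty)$, with survival function $S_i(x)=\mathbb F_i((x,\infty))$. Its $n$-th pull reveals the $n$-th term of an i.i.d. sequence, and the $K$ sequences are independent. The vector $\tau_T$ counts the pulls of each arm up to time $T$.

**Mixture-centric objective.** For $\alpha$ in the probability simplex, let
$$V(\alpha,\mathbb F)=\int_0^\infty h\Big(\sum_i\alpha_iS_i(x)\Big)dx,\qquad V^\star(\mathbb F)=\max_\alpha V(\alpha,\mathbb F).$$
The regret of a policy $\pi$ is
$$\mathfrak R^\pi_{\mathbb F}(T)=V^\star(\mathbb F)-\mathbb E\,V(\tau_T/T,\mathbb F).$$
We omit $\mathbb F$ when it is clear.

**Assumptions.** The distortion is known and satisfies, for some $q\in(0,1]$,
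$$|h(u)-h(v)|\le L|u-v|^q. \tag{1}$$
Let $\bar S=\max_iS_i$. An instance is *admissible* if
$$J=\int_0^\infty \bar S(x)^{q/2}dx<\infty .$$
A finite moment of order above $2/q$ suffices, so all sub-Gaussian instances are admissible. Rewards in $[0,1]$ give $J\le1$. The learner does not know $J$. Appendix A compares (1) with the earlier continuity assumption.

For an instance $\mathbb G$ with survival functions $S_i'$, put $\mathsf d(\mathbb F,\mathbb G)=\int\max_i|S_i-S_i'|^q\,dx$. Condition (1) gives $0\le V\le LJ$ and
$$|V(\alpha)-V(\alpha')|\le LJ\|\alpha-\alpha'\|_1^q,\qquad |V(\alpha,\mathbb F)-V(\alpha,\mathbb G)|\le L\,\mathsf d(\mathbb F,\mathbb G). \tag{2}$$

**Definition 1 (Quasi-analytic distortion).** A *weight sequence* is a positive sequence $M$ with $M_0=M_1=1$ and $M_k/k!$ log-convex. Let $\rho(u)=\min\{u,1-u\}$. The class $\mathcal H(q,M)$ consists of the distortions that satisfy (1), are smooth on $(0,1)$, and for some $A$ obey
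$$|h^{(k)}(u)|\le A^kM_k\,\rho(u)^{q-k}\qquad(k\ge1,\ 0<u<1). \tag{3}$$
The class and its members are *quasi-analytic* if $\sum_kM_k/M_{k+1}=\infty$.

The choice $M_k=k!$ is quasi-analytic. It covers the first four rows of Table 1 and the inverse-S Tversky–Kahneman distortions (Appendix A).

## 3 DR-CENTRIC ALGORITHMS

**Overview.** Both algorithms use a few samples to choose an entry from a fixed list. They then estimate the mixture from the many samples that this entry makes safe. Fix any nondecreasing $\ell:\mathbb N\to\mathbb N$ with
$$\ell(t)/\log t\to\infty,\qquad \ell(t)=o(\sqrt t).$$
Ties are broken lexicographically.

### 3.1 Certificates for Mixture Coefficients

**Boxes.** For nonempty $I\subseteq[K]$, let $\Delta_I$ be the set of mixtures with support exactly $I$. Put $i_0=\min I$ and $d=|I|-1$. The coordinates $y=(\alpha_i)_{i\in I\setminus\{i_0\}}$ identify $\Delta_I$ with an open subset of $\mathbb R^d$. Derivatives of $V$ are taken in these coordinates.

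A *box* is a product $B\subset\Delta_I$ of closed intervals with distinct rational endpoints such that
$$\alpha_i\le(1+1/K)\,b_i\quad(\alpha\in B,\ i\in I),\qquad\text{where } b_i=\min_{\alpha\in B}\alpha_i>0. \tag{4}$$
We write $b=\min_{i\in I}b_i$. For $d=0$, the box is a vertex of the simplex. There are countably many boxes, and every point of $\Delta_I$ is interior to arbitrarily small ones. The *defect* of a box is
$$D_B(\mathbb G)=V^\star(\mathbb G)-\max_{\alpha\in B}V(\alpha,\mathbb G).$$

**Certificates.** For $h\in\mathcal H(q,M)$, the function $V(\cdot,\mathbb G)$ is smooth on $\Delta_I$ (Lemma 3). A *certificate* is a box $B$ together with a $d$-tuple $P$ of rational polynomials in $y$ and in finitely many symbols $\partial^\mu V$. Substituting the derivatives of $V(\cdot,\mathbb G)$ gives a map $P_{\mathbb G}:B\to\mathbb R^d$. The defect of the certificate is
$$D_{B,P}(\mathbb G)=\min_{z\in B}\Big\{V^\star(\mathbb G)-V(z,\mathbb G)+|P_{\mathbb G}(z)|+\max_{\alpha\in B}\big(\|\alpha-z\|_1-|P_{\mathbb G}(\alpha)|\big)_+\Big\}.$$

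A box or certificate is *valid* if its defect is zero. Thus a box is valid when it contains an optimal mixture. A certificate is valid when some optimal $z\in B$ satisfies
$$P_{\mathbb G}(z)=0,\qquad |P_{\mathbb G}(\alpha)|\ge\|\alpha-z\|_1\quad(\alpha\in B). \tag{5}$$

**Lemma 1 (Existence).** *If $h$ is quasi-analytic, every admissible instance has a valid certificate.*

**Screening.** Fix a list of all boxes, with the vertices first, and a list of all certificates. For $t\ge2$, let $\gamma_t=(\log t/\ell(t))^{q/8}$. Let $\tilde{\mathbb F}_t$ consist of the empirical distributions of the first $\ell(t)$ rewards of each arm, clipped at $\gamma_t^{-2}$.

The routine $\mathrm{Screen}(t)$ returns the first entry of the relevant list whose defect at $\tilde{\mathbb F}_t$ is at most $\gamma_t$. Such an entry exists because $\tilde{\mathbb F}_t$ is admissible. The certificate list is used only for quasi-analytic $h$.

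**Lemma 2 (Screening).** *Fix an admissible $\mathbb F$. For all large $t$, with probability at least $1-2K/t^2$, $\mathrm{Screen}(t)$ returns the first entry that is valid for $\mathbb F$.*

### 3.2 Risk-sensitive Screen-and-Commit for Mixtures

**Algorithm 1 (RS-SC-M, horizon $T$).**

1. *Screen.* Pull each arm $\ell(T)$ times and obtain a box $B\subset\Delta_I$ from $\mathrm{Screen}(T)$. Put $T'=T-K\ell(T)$.
2. *Estimate.* Pull each $i\in I$ another $n_i=\lfloor b_iT'\rfloor$ times. Form empirical distributions $\hat{\mathbb F}$ from these new rewards, and choose $\hat\alpha\in\arg\max_BV(\cdot,\hat{\mathbb F})$.
3. *Commit.* Pull each $i\in I$ another $\lfloor\hat\alpha_iT'\rfloor-n_i\ge0$ times. Give the remaining rounds to arm $i_0$.

If $T'\le0$ or some $n_i=0$, the algorithm plays arbitrarily.

### 3.3 Risk-sensitive Screen-and-Track for Mixtures

Epoch $k$ consists of the rounds $2^k\le t<2^{k+1}$. Choose $k_0$ such that $K\ell(2^k)\le2^{k-1}$ for all $k\ge k_0$.

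**Algorithm 2 (RS-ST-M, anytime).** Play round-robin before epoch $k_0$. In each epoch $k\ge k_0$:

1. *Screen.* Pull each arm until its total count is at least $\ell(2^k)$. Obtain a certificate $(B,P)$ from $\mathrm{Screen}(2^k)$.
2. *Estimate.* Put $n=\lfloor2^{k-3}b\rfloor$. If $n\ge1$ and each arm in $I$ has $n$ rewards, form $\hat{\mathbb F}$ from the first $n$ of them and choose $\hat\alpha_k\in\arg\min_B|P_{\hat{\mathbb F}}|$. Otherwise let $\hat\alpha_k$ be the center of $B$.
3. *Track.* In the $s$-th remaining round of the epoch, pull an arm maximizing $s\hat\alpha_{k,i}-N_i$. Here $N_i$ counts the pulls of arm $i$ made so far in this step.

**Discussion.** Neither algorithm uses instance-dependent information. Both solve global optimization problems, and we make no claim of computational efficiency.

## 4 REGRET ANALYSIS

**Theorem 1 (RS-SC-M, Hölder distortions).** *Assume (1). For every admissible $\mathbb F$ there is $T_{\mathbb F}$ such that, for all $T\ge T_{\mathbb F}$,*
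$$\mathfrak R^{\rm SC}_{\mathbb F}(T)\le5LJ\,T^{-q/2}.$$
*If a solitary arm is optimal, the regret is also at most $3LJ\,(K\ell(T)/T)^q$.*

Quasi-analyticity doubles the exponent and removes the need to know the horizon.

**Theorem 2 (RS-ST-M, quasi-analytic distortions).** *Let $h$ belong to a quasi-analytic class $\mathcal H(q,M)$. For every admissible $\mathbb F$ there is $T_{\mathbb F}$ such that, for all $T\ge T_{\mathbb F}$,*
$$\mathfrak R^{\rm ST}_{\mathbb F}(T)\le3LJ\left(\frac{K\ell(T)}{T}\right)^q.$$
*If $h$ is also concave and the arms are sub-Gaussian, then $\mathfrak R^{\rm ST}_{\mathbb F}(T)=O\big(\ell(T)\,T^{-\min\{2q,1\}}\big)$.*

**Proof sketch.** Screening settles on one valid certificate, which singles out one optimum $z$. By (5), $z$ is estimated as accurately as the derivatives of $V$, namely to $O(T^{-q/2})$. This error lies within the face of $z$, where the gradient vanishes, so it enters the regret squared. The screening pulls give the leading term.

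The lower bounds below allow randomized policies that know $T$.

**Theorem 3 (Lower bounds).** *In each case below, for every policy there is a two-armed instance with rewards in $[0,1]$ such that $\limsup_T\mathfrak R_{\mathbb F}(T)/a_T>0$.*

- *(a) $h(u)=2^{-q}-|u-\frac12|^q$ and $a_T=T^{-q/2}$.*
- *(b) $h$ is concave and not differentiable at some point of $(0,1)$, and $a_T=T^{-1/2}$.*
- *(c) $h(u)=u^q$ with $q<\frac12$, and $a_T=T^{-2q}\,4^{-\sqrt{\log_2T}}$.*
- *(d) $h(u)=1-(1-u)^q$ and $a_T=(\log T/T)^q$.*
- *(e) $h\not\equiv0$ is $C^2$ on $(0,1)$, and $a_T=\log T/T$. If $h$ is not concave, the instance can be chosen so that the limit superior is infinite.*

Parts (a) and (b) match Theorem 1. Parts (c)–(e) match every exponent in Theorem 2. Part (e) also shows that, for non-concave $h$ with $q=1$, no policy can replace $\ell(T)$ by a multiple of $\log T$.

The next result shows that Theorem 2 fails in every class $\mathcal H(1,M)$ that is not quasi-analytic.

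**Theorem 4 (Quasi-analyticity is necessary).** *Suppose $\sum_kM_k/M_{k+1}<\infty$.*

- *(a) For every $h\in\mathcal H(1,M)$ and admissible $\mathbb F$, we have $\mathfrak R^{\rm SC}_{\mathbb F}(T)=o(T^{-1/2})$.*
- *(b) For every positive sequence $\epsilon_T\to0$, there is an increasing concave $h\in\mathcal H(1,M)\cap C^\infty[0,1]$ with the following property. Every policy has a two-armed instance on $\{0,\frac12,1\}$ with $\mathfrak R_{\mathbb F}(T)>\epsilon_TT^{-1/2}$ for infinitely many $T$.*

**The starting horizon.** As in the earlier bounds, $T_{\mathbb F}$ depends on the instance. We give no estimate of it, and in general it cannot be made uniform.

**Proposition 1.** *Let $h$ be non-concave and $C^2$ on $(0,1)$. If a policy has regret $O(\ell(T)/T)$ on each two-armed instance with rewards in $[0,1]$, then its worst-case regret over these instances is $\Omega(1/\ell(T))$.*

**Relevance to the existing literature.** When a solitary arm is optimal and the gap is known, the ETC algorithm of Tatlı et al. (2025a) attains $O((\log T/T)^q)$. Up to the slowly growing factor, Theorem 1 recovers this without the gap, and Theorem 2 extends it to mixtures. Their logarithmic CVaR bound concerns solitary optima, so it is consistent with Theorem 3(b). Tatlı et al. (2025b) add an anytime algorithm that is still based on discretization.

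For concave objectives, Agrawal and Devanur (2014) and Berthet and Perchet (2017) obtain $\tilde O(T^{-1/2})$ regret. The latter also obtain $O(\log^2T/T)$ under strong concavity with an interior optimum, and $O(\log T/T)$ at a vertex with strict gaps. Carrasco and Cholaquidis (2026) analyze mirror ascent for differentiable concave utilities. The main bound of Theorem 2 needs no concavity and no condition on the optimum.

Several tools are borrowed.

- Lemma 1 adapts the desingularization argument of Wilkie (1996) to quasi-analytic functions. Deflation (Leykin et al., 2006) is a numerical counterpart.
- Screening follows the tests for countably many hypotheses of Cover (1973) and Dembo and Peres (1994). Its non-uniform gain resembles that of Hodges' estimator.
- A short pilot that licenses linearly many pulls appears in Berthet and Perchet (2017).
- Slightly super-logarithmic exploration under unknown tails appears in Ashutosh et al. (2021).
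- The tracking rule follows Garivier and Kaufmann (2016) and Tatlı et al. (2025a).
- Fixed-distribution rates are studied by Antos and Lugosi (1998). Hanneke and Moran (2026) find an $o(n^{-1/2})$ regime in classification.

## 5 CONCLUDING REMARKS

The optimal fixed-instance exponent is $q/2$ for Hölder distortions and $q$ for quasi-analytic ones. We have not determined whether the factor $\ell(T)/\log T$ can be removed when $h$ is concave or $q<1$. Efficient algorithms with these guarantees also remain open.

# Supplementary Materials

The constants $c,C>0$ may change between lines. They may depend on $h$, the instance and the certificate, but not on time or sample size. We write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$.

## A Specializing the Results to Distortion Riskmetrics

**Examples.** For $s\ge q$, direct differentiation shows that $u^s$ and $(1-u)^s$ satisfy (3) with $M_k=k!$. So do their linear combinations with constants. This covers the first four rows of Table 1, which are concave with $q\ge\frac12$. The fifth row consists of concave Lipschitz distortions with a corner.

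Cauchy's estimates give (3) with $q=1$ for every $h$ analytic on $[0,1]$. They also apply to the Tversky–Kahneman distortion $u^s/(u^s+(1-u)^s)^{1/s}$, $0<s<1$. This function is holomorphic on each disc $|z-u|\le\rho(u)/2$, where it differs from its value at the nearer endpoint by $O(\rho(u)^s)$. Hence it satisfies (3) with $q=s$.

**The earlier assumption.** The UCB analysis of Tatlı et al. (2025a) applies $q$-Hölder continuity of $U_h$ to members of 1-Wasserstein balls. Such continuity on any one ball implies (1). Indeed, take the survival function at the center and insert a flat piece of small length $\epsilon$ at height $u$. This adds $\epsilon h(u)$ to $U_h$, and the distributions obtained from $u$ and $v$ are at distance $\epsilon|u-v|$.

**The earlier exponents.** A grid of mesh $\varepsilon$ has two points within $O(\varepsilon)$ of an optimum. Its two best values therefore differ by $O(\varepsilon^r)$, so $\beta\ge r$. The UCB exponent is thus at most $rq/(2r+2q)$, and the ETC exponent at most $q/3$. Table 1 evaluates the former at the pairs $(q,r)$ listed by Tatlı et al. (2025a).

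## B Auxiliary Lemmas

### B.1 Derivatives of the Mixture Value

Let $\|\cdot\|_{C^m(B)}$ be the largest supremum over $B$ of a partial derivative of order at most $m$.

**Lemma 3.** *Let $h\in\mathcal H(q,M)$, let $B\subset\Delta_I$ be a box, and let $\mathbb F,\mathbb G$ be admissible. Fix $m\ge0$.*

*(a) $V(\cdot,\mathbb F)$ is smooth on $\Delta_I$, and $|\partial^\mu V|\le J(A/b)^{|\mu|}M_{|\mu|}$ on $B$ for $|\mu|\ge1$.*

*(b) $\|V(\cdot,\mathbb G)-V(\cdot,\mathbb F)\|_{C^m(B)}\le C\,\mathsf d(\mathbb F,\mathbb G)$, with $C$ independent of $\mathbb G$.*

*(c) Form $\hat{\mathbb F}$ from a fixed number, at least $n$, of rewards of each arm in $I$. Then $e=\|V(\cdot,\hat{\mathbb F})-V(\cdot,\mathbb F)\|_{C^m(B)}$ satisfies $\|e\|_{L^2}\le Cn^{-q/2}$. For sub-Gaussian arms, $\|e\|_{L^2}\le Cn^{-\min\{q,1/2\}}\sqrt{\log(2n)}$.*

*Proof.* (a) Let $s\in[0,1]^I$, $\alpha\in B$ and $u=\langle\alpha,s\rangle$. Then
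$$u\ge b\max_is_i,\qquad1-u\ge b\max_i(1-s_i), \tag{6}$$
so $|s_i-s_{i_0}|\le\rho(u)/b$. For $k=|\mu|$ and $0<u<1$, define
$$\Phi_\mu(s)=\partial_y^\mu h(\langle\alpha,s\rangle)=h^{(k)}(u)\prod_{i\ne i_0}(s_i-s_{i_0})^{\mu_i}.$$
If $u\in\{0,1\}$, all coordinates of $s$ are equal, and the derivatives of positive order vanish. By (3),
$$|\Phi_\mu(s)|\le(A/b)^kM_k\,\rho(u)^q\qquad(k\ge1).$$
In particular, $\Phi_\mu$ is continuous on $[0,1]^I$. At $s=(S_i(x))_{i\in I}$ we have $\rho(u)^q\le\bar S(x)^{q/2}$. Dominated convergence justifies differentiating under the integral and gives (a).

(b) The product rule and (3) give $|\partial\Phi_\mu/\partial s_i|\le C\rho(u)^{q-1}$ for $0\le|\mu|\le m$ and $0<u<1$. For $s\ne s'$, put
$$\delta=\|s-s'\|_\infty,\qquad w=\max_i\rho(s_i),\qquad u_t=\langle\alpha,(1-t)s+ts'\rangle .$$
Applying (6) at the midpoint gives $\rho(u_{1/2})\ge\frac b2\max\{\delta,w\}$. Since $\rho$ is concave and nonnegative, $\rho(u_t)\ge b\,\rho(t)\max\{\delta,w\}$. The function $\rho(t)^{q-1}$ is integrable on $(0,1)$, so integration along the segment gives
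$$|\Phi_\mu(s)-\Phi_\mu(s')|\le CY,\qquad Y=\delta\max\{\delta,w\}^{q-1}\le\delta^q.$$
This holds uniformly in $\alpha\in B$, with $Y=0$ when $\delta=0$. Substitute the survival functions at $x$ and integrate over $x$.

(c) Take $s$ and $s'$ to be the true and empirical survival vectors at $x$. Then $e\le C\int Y(x)\,dx$, $\mathbb E\delta^2\le Kw/n$ and $w\le\bar S$. Jensen's inequality gives
$$\|Y(x)\|_{L^2}\le(Kw(x)/n)^{q/2}. \tag{7}$$
Minkowski's inequality proves the first bound.

If $w<1/n$, the right side of (7) is at most $\sqrt K\,n^{-q}$. If $w\ge1/n$, then $Y\le\delta w^{q-1}$ gives $\|Y\|_{L^2}\le\sqrt{K/n}\,w^{q-1/2}$. In both cases,
$$\|Y\|_{L^2}\le\sqrt K\,n^{-\min\{q,1/2\}}.$$
For sub-Gaussian arms, there is $x_n\le C\sqrt{\log(2n)}$ with $\int_{x_n}^\infty\bar S^{q/2}\le1/n$. Use the last display on $[0,x_n]$ and (7) beyond $x_n$. ∎

### B.2 Proof of Lemma 1

Let $\mathcal C$ consist of the smooth functions $f$ on open subsets of Euclidean spaces with the following property: for some $j\ge0$, on each compact set, $|\partial^\mu f|\le C^{|\mu|+1}M_{|\mu|+j}$ for some $C$ and all $\mu$. We use two facts from Bierstone and Milman (2004, Sections 3–4).

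- $\mathcal C$ contains the polynomials, is closed under sums, products, differentiation and composition, and satisfies the implicit function theorem.
- If $\sum_k M_k/M_{k+1}=\infty$, a member of $\mathcal C$ on a connected domain vanishes identically whenever its Taylor series vanishes at one point.

Let $I$ be the support of an optimal mixture. If $|I|=1$, the vertex with the empty tuple is a valid certificate. Assume $d\ge1$. Let $\mathcal R$ be the $\mathbb Q$-algebra of functions on $\Delta_I$ generated by $y_1,\dots,y_d$ and all $\partial^\mu V$. It is closed under differentiation, and $\mathcal R\subset\mathcal C$ by Lemma 3(a).

Choose an optimal $z\in\Delta_I$ and functions $g_1,\dots,g_p\in\mathcal R$ that vanish at $z$ and have independent gradients there. Make these choices so that $p$ is as large as possible. We claim that $p=d$.

Suppose $p<d$. After reordering coordinates, $\Lambda=\det(\partial g_i/\partial y_j)_{i,j\le p}$ is nonzero at $z$, where $\Lambda=1$ if $p=0$. Near $z$, the common zero set of the $g_i$ is a graph over $w=(y_{p+1},\dots,y_d)$. Parametrize it by a $\mathcal C$-map $\varphi$ on a ball $W$, with $\varphi(w_0)=z$ and $\Lambda\circ\varphi\ne0$ on $W$.

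For $g\in\mathcal R$ and $j>p$, define
$$\mathcal D_jg=\det\frac{\partial(g_1,\dots,g_p,g)}{\partial(y_1,\dots,y_p,y_j)}\in\mathcal R.$$
Implicit differentiation and the Schur complement formula give
$$\partial_j(g\circ\varphi)=\frac{(\mathcal D_jg)\circ\varphi}{\Lambda\circ\varphi}. \tag{8}$$
If $g(z)=0$, then $\mathcal D_jg(z)=0$, since otherwise $g$ could be appended to $g_1,\dots,g_p$.

We show by induction on $n$ that, for every $g\in\mathcal R$ with $g(z)=0$, all derivatives of $g\circ\varphi$ of order at most $n$ vanish at $w_0$. The case $n=0$ is immediate. The step to $n+1$ follows by applying the hypothesis to $\mathcal D_jg$ in (8). By quasi-analyticity, $g\circ\varphi\equiv0$ on $W$ for every such $g$.

Each $\partial_iV$ vanishes at $z$, because $z$ maximizes $V$ on the open set $\Delta_I$. Hence $\nabla V=0$ on $\varphi(W)$, and every point of $\varphi(W)$ is optimal. Choose $w\in W$ with rational coordinates. The functions $g_1,\dots,g_p$ and $y_j-w_j$, $j>p$, belong to $\mathcal R$ and vanish at $\varphi(w)$. Their Jacobian there is $\Lambda(\varphi(w))\ne0$. This contradicts the maximality of $p$.

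Thus $G=(g_1,\dots,g_d)$ has an invertible Jacobian at its zero $z$. On a small box containing $z$, we have $|G(\alpha)|\ge c\|\alpha-z\|_1$. A large integer multiple of $G$ satisfies (5). ∎

### B.3 Proof of Lemma 2

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability that an $n$-sample empirical CDF has uniform error above $\xi$ by $2e^{-2n\xi^2}$. Take $n=\ell(t)$ and $\xi=\sqrt{\log t/\ell(t)}$, so that $\xi^q=\gamma_t^4$. Monotonicity gives $\bar S(x)^{q/2}\le J/x$. Hence, with probability at least $1-2K/t^2$,
$$\mathsf d(\mathbb F,\tilde{\mathbb F}_t)\le\gamma_t^{-2}\gamma_t^4+\int_{\gamma_t^{-2}}^\infty\frac{J^2}{x^2}\,dx=(1+J^2)\gamma_t^2 .$$

For each fixed entry, $|D(\mathbb G)-D(\mathbb F)|\le C\,\mathsf d(\mathbb F,\mathbb G)$ whenever $\mathsf d(\mathbb F,\mathbb G)\le1$. For boxes this follows from (2). For certificates we also use Lemma 3(b) and the Lipschitz continuity of polynomials on bounded sets.

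On the event above, the first valid entry therefore has empirical defect $O(\gamma_t^2)$. Each of the finitely many earlier entries has empirical defect at least $c-O(\gamma_t^2)$. Since $\gamma_t\to0$, for large $t$ the valid entry passes the test and the earlier ones fail. ∎

## C RS-SC-M Algorithm: Proof of Theorem 1

Let $B$ be the first valid box and let $T$ be large. By Lemma 2, the event that another box is returned contributes at most $2KLJ/T^2$ to the regret. Condition on $B$ being returned. This does not affect the law of the rewards in Step 2.

**Mixing coefficient estimation error.** Let $\xi_i(x)=\hat S_i(x)-S_i(x)$. These variables are independent across arms and centered, with variance at most $\bar S(x)/n_i$. By (4), every $\alpha\in B$ satisfies
$$\Big|\sum_{i\in I}\alpha_i\xi_i\Big|\le\Big|\sum_{i\in I}b_i\xi_i\Big|+\frac1K\sum_{i\in I}b_i|\xi_i| .$$
Put $\sigma^2=\sum_{i\in I}b_i^2/n_i$. Since $\sum_ib_i\le1$, we have $\sigma^2\le(1+o(1))/T$. Each of the two terms on the right has mean at most $\sigma\bar S(x)^{1/2}$. Condition (1) and Jensen's inequality give
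$$\mathbb E[V^\star-V(\hat\alpha)]\le2\,\mathbb E\sup_B|V(\cdot,\hat{\mathbb F})-V(\cdot,\mathbb F)|\le2LJ(2\sigma)^q\le(4+o(1))LJ\,T^{-q/2}.$$

**Sampling error.** We have $\tau_T(i)\ge\ell(T)+\lfloor\hat\alpha_iT'\rfloor\ge\hat\alpha_iT'$ for every $i$. Thus $\|\tau_T-T\hat\alpha\|_1\le2(T-T')=2K\ell(T)$. By (2),
$$V(\hat\alpha)-V(\tau_T/T)\le LJ\,(2K\ell(T)/T)^q=o(T^{-q/2}). \tag{9}$$

Adding the three contributions proves the first claim. If a solitary arm is optimal, then $B$ is a vertex and the estimation error is zero. This proves the second claim. ∎

## D RS-ST-M Algorithm: Proof of Theorem 2

Let $(B,P)$ be the first valid certificate, let $z$ be as in (5), and let $m$ bound the order of the derivatives in $P$.

### D.1 Tracking and Estimation

Before the $s$-th tracking pull, the numbers $s\hat\alpha_{k,i}-N_i$ sum to one, so the largest is positive. By induction, $N_i<s\hat\alpha_{k,i}+1$ for all $i$ after that pull. Since $\sum_iN_i=s$,
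$$\|N-s\hat\alpha_k\|_1\le2K. \tag{10}$$

Let $\mathcal E_k$ be the event that epochs $k-1$ and $k$ both select $(B,P)$. On $\mathcal E_k$, epoch $k-1$ gives each arm in $I$ at least $2^{k-2}b-2K$ pulls, by (10). Hence there is $k_1>k_0$ such that, for $k\ge k_1$:

- $\mathbb P(\mathcal E_k^c)\le10K\,4^{-k}$, by Lemma 2;
- on $\mathcal E_k$, Step 2 has the required $n_k=\lfloor2^{k-3}b\rfloor\ge1$ rewards from each arm in $I$.

For $k<k_1$, set $\mathcal E_k=\emptyset$.

Let $e_k$ be the error in Lemma 3(c) for the first $n_k$ terms of each reward sequence. The number $n_k$ is deterministic, so that lemma applies without conditioning. On $\mathcal E_k$, condition (5) and the choice of $\hat\alpha_k$ give
$$\|\hat\alpha_k-z\|_1\le|P_{\mathbb F}(\hat\alpha_k)|\le2\sup_B|P_{\hat{\mathbb F}}-P_{\mathbb F}|.$$
If $e_k\le1$, the right side is at most $Ce_k$. If $e_k>1$, the left side is at most $2e_k$. Therefore
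$$\mathbf 1_{\mathcal E_k}\|\hat\alpha_k-z\|_1\le Ce_k. \tag{11}$$

### D.2 Regret Decomposition

Let $s_k\le2^k$ be the number of tracking rounds of epoch $k$ up to time $T$. Sums below run over $k\le\log_2T$. Define
$$\bar\alpha=z+\sum_k\frac{s_k\mathbf 1_{\mathcal E_k}}{T}(\hat\alpha_k-z),\qquad\eta=\|\tau_T/T-\bar\alpha\|_1 .$$
By convexity $\bar\alpha\in B$, and
$$\mathfrak R^{\rm ST}_{\mathbb F}(T)=\mathbb E[V(z)-V(\bar\alpha)]+\mathbb E[V(\bar\alpha)-V(\tau_T/T)].$$

**Mixing coefficient estimation error.** The gradient of $V$ on $\Delta_I$ vanishes at $z$, and the second derivatives are bounded on $B$. Thus $V(z)-V(\bar\alpha)\le C\|\bar\alpha-z\|_1^2$. By (11), Minkowski's inequality and Lemma 3(c),
$$\mathbb E[V(z)-V(\bar\alpha)]\le C\Big(\sum_{k\ge k_1}\frac{2^k}{T}\|e_k\|_{L^2}\Big)^2\le CT^{-q}. \tag{12}$$

**Sampling error.** Up to time $T$, Step 1 pulls each arm at most $\ell(T)$ times in total. Hence
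$$R:=T-\sum_ks_k\mathbf 1_{\mathcal E_k}\le K\ell(T)+\sum_k2^k\mathbf 1_{\mathcal E_k^c},\qquad\mathbb ER\le K\ell(T)+C.$$
By (10), $T\eta\le2R+2K(1+\log_2T)$. Thus $\mathbb E\eta\le(2+o(1))K\ell(T)/T$. By (2) and Jensen's inequality,
$$\mathbb E[V(\bar\alpha)-V(\tau_T/T)]\le(2+o(1))LJ\,(K\ell(T)/T)^q .$$
Since $\ell(T)\to\infty$, the term (12) is of smaller order. This proves the first claim.

### D.3 Concave Distortions

If $h$ is concave, so is $V$. When $0<\eta<b$, we have $\tau_T/T\ge(1-\eta/b)\bar\alpha$ coordinatewise. Hence $\tau_T/T=(1-\eta/b)\bar\alpha+(\eta/b)\alpha'$ for some mixture $\alpha'$, and concavity gives
$$V(\bar\alpha)-V(\tau_T/T)\le LJ\eta/b .$$
This is trivial when $\eta=0$ or $\eta\ge b$. The sampling error is therefore $O(\ell(T)/T)$. For sub-Gaussian arms, the second bound of Lemma 3(c) improves (12) to $O(T^{-\min\{2q,1\}}\log T)$. ∎

## E Lower Bounds

Here $K=2$, rewards lie in $[0,1]$, and $\alpha\in[0,1]$ is the weight of arm 2. Write $g(\alpha)=V^\star-V(\alpha)$. For $u\ge v$, let $\mathsf Q(u,v)$ be the distribution on $\{0,\frac12,1\}$ whose survival function equals $u$ on $[0,\frac12)$ and $v$ on $[\frac12,1)$.

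### E.1 Two Testing Lemmas

The first lemma combines Le Cam's two-point method with Baire's theorem.

**Lemma 4.** *Fix arm 1. Let arm 2 depend continuously, in total variation, on a point $\theta$ of a compact metric space $\Theta$. Let $a_T>0$. Suppose each nonempty open subset of $\Theta$ contains, for infinitely many $T$, points $\theta,\theta'$ with*
$$\chi^2(\mathbb F_{2,\theta}\,\|\,\mathbb F_{2,\theta'})\le1/T,\qquad\min_\alpha\big(g_\theta(\alpha)+g_{\theta'}(\alpha)\big)\ge9a_T .$$
*Then every policy has a $\theta$ with $\mathfrak R_\theta(T)>a_T$ for infinitely many $T$.*

*Proof.* For fixed $T$, the law of the history is continuous in $\theta$ in total variation. By (2), $g_\theta$ is continuous in $\theta$ in the uniform norm. Hence the sets
$$E_n=\{\theta:\mathfrak R_\theta(T)\le a_T\text{ for all }T\ge n\}$$
are closed. If the conclusion fails, they cover $\Theta$, so some $E_n$ has nonempty interior by Baire's theorem.

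Choose $T\ge n$ and $\theta,\theta'\in E_n$ as in the hypothesis. By the chain rule and $\mathrm{KL}\le\chi^2$, the two history laws have divergence at most one. By Pinsker's inequality, their total variation distance is below $3/4$. Thus $\mathfrak R_\theta(T)+\mathfrak R_{\theta'}(T)\ge9a_T/4>2a_T$, a contradiction. ∎

The second is a form of the change of measure of Lai and Robbins (1985).

**Lemma 5.** *Let $\mathbb F'$ differ from $\mathbb F$ only in arm $i$, with $\mathbb F_i'\ge\lambda\mathbb F_i$ as measures for some $\lambda\in(0,1)$. Then*
$$\mathbb P_{\mathbb F'}(\tau_T(i)\le m)\ge\lambda^m\,\mathbb P_{\mathbb F}(\tau_T(i)\le m). \tag{13}$$
*Suppose also that arm $i$ has the strictly larger DR in $\mathbb F'$, and that $\mathfrak R_{\mathbb F'}(T)=O(T^{-q/2})$. Then*
$$\mathbb P_{\mathbb F}\Big(\tau_T(i)\le\frac{q\log T}{4\log(1/\lambda)}\Big)\to0 .$$

*Proof.* Each pull of arm $i$ multiplies the likelihood ratio by at least $\lambda$, which gives (13). For the displayed threshold $m$, we have $\lambda^m=T^{-q/4}$ and $m/T\to0$. On $\{\tau_T(i)\le m\}$, the loss under $\mathbb F'$ is therefore at least a positive constant for large $T$. By (13), the probability in question is $O(T^{-q/4})$. ∎

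### E.2 Proof of Theorem 3

In parts (a)–(c), Lemma 4 is applied to a small constant multiple of $a_T$.

**(a)** Let arm 1 be constant at $0$ and arm 2 be $\mathrm{Bern}(\theta)$, with $\theta\in[\frac23,\frac34]$. Then $g_\theta(\alpha)=\theta^q|\alpha-1/(2\theta)|^q$. Subadditivity of $x^q$ gives $g_\theta+g_{\theta'}\ge c|\theta-\theta'|^q$. Also $\chi^2\le6(\theta-\theta')^2$. Take $|\theta-\theta'|=T^{-1/2}/3$.

**(b)** Let $h'_-(u_0)>h'_+(u_0)$. The function $h$ is continuous, concave, nonnegative and nonzero, with $h(0)=0$. So there is a point of differentiability $v\in(0,u_0)$ with $h'(v)>0$. Choose $\kappa$ with
$$h'_+(u_0)<\kappa h'(v)<h'_-(u_0).$$
For $\theta\in[1,2]$, use the arms $\mathsf Q(u_0-\epsilon,v+\kappa\epsilon)$ and $\mathsf Q(u_0+\theta\epsilon,v-\kappa\epsilon)$. Here $\epsilon>0$ is fixed so that all atoms have mass bounded away from zero. Then
$$2V(\alpha)=h\big(u_0+\epsilon((1+\theta)\alpha-1)\big)+h\big(v+\kappa\epsilon(1-2\alpha)\big).$$

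Put $\alpha_\theta=1/(1+\theta)$. As $\theta\to1$, the one-sided derivatives of $V$ at $\alpha_\theta$ tend to $\epsilon(h'_\pm(u_0)-\kappa h'(v))$, which have opposite signs. Restrict $\theta$ to a short closed interval starting at 1. Concavity then gives $g_\theta(\alpha)\ge c|\alpha-\alpha_\theta|$, so $g_\theta+g_{\theta'}\ge c|\theta-\theta'|$. Since $\chi^2\le C(\theta-\theta')^2$, take $|\theta-\theta'|=(CT)^{-1/2}$.

**(c)** Let $\Theta=\{1,2\}^{\mathbb N}$ and $p_k=2^{-k^2-4}$ for $k\ge1$. Arm 1 is constant at $\frac14$. Arm 2 has survival function $\frac18$ on $[0,\frac12)$ and $\theta_kp_k$ on $[1-2^{-k},1-2^{-k-1})$. Then
$$V(\alpha)=\tfrac14(1-\tfrac78\alpha)^q+\zeta_\theta\alpha^q,\qquad\zeta_\theta=\tfrac14\,8^{-q}+\sum_k2^{-k-1}(\theta_kp_k)^q\in\big[\tfrac14\,8^{-q},\tfrac34\,8^{-q}\big].$$
The maximizer $\alpha_\theta$ solves
$$\zeta_\theta=\tfrac7{32}\Big(\frac{\alpha}{1-7\alpha/8}\Big)^{1-q}.$$
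The right side increases from $0$ to $\frac74\,8^{-q}$. So $\alpha_\theta$ stays in a compact subinterval of $(0,1)$, on which the right side is Lipschitz. Since $V''\le-c$,
$$g_\theta+g_{\theta'}\ge c(\alpha_\theta-\alpha_{\theta'})^2\ge c(\zeta_\theta-\zeta_{\theta'})^2 .$$

Every nonempty open subset of $\Theta$ contains, for all large $k$, two points that differ only in coordinate $k$. This change moves mass $p_k$ between two atoms, each of mass at least $3p_k/4$. Thus $\chi^2\le4p_k=1/T$ for $T=2^{k^2+2}$. Also $(\zeta_\theta-\zeta_{\theta'})^2\ge c\,4^{-k}T^{-2q}\ge c\,a_T$, as required.

In the remaining parts, we may assume that the regret is $O(T^{-q/2})$ on every instance. Otherwise the limit superior is already infinite on some instance.

**(d)** Let arm 1 be constant at $\frac12$ and arm 2 be $\mathrm{Bern}(\frac14)$. Since $h(u)\le u^q$,
$$V(0)-V(\alpha)=\tfrac12\big[(3\alpha/4)^q-h(\alpha/4)\big]\ge c\alpha^q .$$
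Apply Lemma 5 with $\mathbb F_2'=\mathrm{Bern}(p)$, where $p<1$ and $h(p)>\frac12$. With probability tending to one, $\tau_T(2)\ge c\log T$. Hence the regret is $\Omega((\log T/T)^q)$.

**(e)** Choose a closed subinterval of $(0,1)$ on which $h'\ne0$, and points in it with $h(p_2)<h(p_1)<h(p_2')$. The arms $\mathrm{Bern}(p_1)$ and $\mathrm{Bern}(p_2)$ give $g(\alpha)\ge c\alpha$. Lemma 5 with $\mathbb F_2'=\mathrm{Bern}(p_2')$ gives regret $\Omega(\log T/T)$.

If $h$ is not concave, there is an open interval on which $h''>0$ and $h'\ne0$. In it, choose $u_1>u_2>u_3>u_4$ whose $h$-values form an arithmetic progression. Use the arms $\mathsf Q(u_1,u_4)$ and $\mathsf Q(u_2,u_3)$. Then $V$ is strictly convex and $V(0)=V(1)$, so
$$g(\alpha)\ge c\min\{\alpha,1-\alpha\}. \tag{14}$$
For $i\in\{1,2\}$, an arbitrarily small change of $u_i$ makes arm $i$ strictly better. Lemma 5 therefore applies to both arms with $\lambda$ arbitrarily close to one. It follows that $\min_i\tau_T(i)/\log T\to\infty$ in probability. By (14), $T\,\mathfrak R(T)/\log T\to\infty$. ∎

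### E.3 Proof of Proposition 1

Use the tied instance of (14). By Markov's inequality, for each large $T$ some arm $i$ satisfies $\mathbb P(\tau_T(i)\le m)\ge\frac14$, where $m=C\ell(T)$.

Move $u_i$ by $\epsilon/m$ in the direction that increases $h$. For a small constant $\epsilon$, (13) holds with $\lambda=1-1/(2m)$, and $\lambda^m\ge\frac12$. In the new instance, arm $i$ is better by at least $c/m$, and $V$ is still convex. The regret there is thus at least $\frac18(1-m/T)\,c/m=\Omega(1/\ell(T))$. ∎

## F Proof of Theorem 4

**(a)** In Appendix C, the screening error and (9) are $o(T^{-1/2})$. It remains to improve the estimation error. Put $\hat V=V(\cdot,\hat{\mathbb F})$ and $e=\|\hat V-V\|_{C^1(B)}$. By Lemma 3(c), $\|e\|_{L^2}=O(T^{-1/2})$.

Let $z$ be an optimal mixture in $B$ nearest to $\hat\alpha$. Then
$$V^\star-V(\hat\alpha)\le(V-\hat V)(z)-(V-\hat V)(\hat\alpha)\le e\,\|\hat\alpha-z\|_1 .$$
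The left side therefore tends to zero in probability. By compactness of $B$, so does $\|\hat\alpha-z\|_1$. Being bounded, this distance also tends to zero in $L^2$. The Cauchy–Schwarz inequality completes the proof.

**(b) Bump functions.** We use Theorem 1.3.5 of Hörmander (1983). If $r_0\ge r_1\ge\dots>0$ is summable, there is a smooth probability density $\psi$ supported in $[0,\sum_jr_j]$ with $|\psi^{(j)}|\le2^j/(r_0\cdots r_j)$ for all $j$.

Take $r_0=\varepsilon$ and $r_j=\min\{\varepsilon,2M_{j-1}/M_j\}$. The sum tends to zero with $\varepsilon$, and $r_j=2M_{j-1}/M_j$ for all large $j$. Hence, for each $k\ge1$, there is a smooth density $\psi_k$ supported in $[0,3^{-k}]$ and a constant $C_k\ge1$ with $|\psi_k^{(j)}|\le C_kM_j$ for all $j$. Put
$$\omega_k=\min_{\alpha\in\mathbb R}\int|\alpha-y|\,\psi_k(y)\,dy>0 .$$
Choose increasing integers $T_k$ so large that $\delta_k=T_k^{-1/2}\le4^{-k}/C_k$ and $\epsilon_{T_k}\le\omega_k/72$.

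**The distortion.** Let $\Theta$ be the middle-thirds Cantor set. Place a translate of $\delta_k\psi_k$ on each of its $2^{k-1}$ gaps of length $3^{-k}$, for every $k$. Let $f''$ be the sum of these functions, and set $f(0)=f'(0)=0$.

The series converges uniformly with all derivatives, and $|f^{(j+2)}|\le M_j\le M_{j+2}$. Also $f$ is convex, $f=0$ on $(-\infty,0]$, and $0\le f'\le\sum_k2^{k-1}\delta_k\le\frac12$. Thus
$$h(u)=u-\tfrac14f(4u-2)$$
is an increasing concave distortion in $\mathcal H(1,M)\cap C^\infty[0,1]$.

**The instances.** For $\theta\in\Theta$, use the arms $\mathsf Q(\frac12,\frac38)$ and $\mathsf Q(\frac34,\frac18+\frac14f'(\theta))$. Direct substitution gives
$$V(\alpha)=\tfrac7{16}+\tfrac18\big(f'(\theta)\alpha-f(\alpha)\big).$$
This is maximized at $\alpha=\theta$. By Taylor's formula, $8g_\theta(\alpha)$ is the integral of $|\alpha-y|f''(y)$ over the interval between $\theta$ and $\alpha$.

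Every nonempty open subset of $\Theta$ contains, for all large $k$, both endpoints $\theta<\theta'$ of a gap of length $3^{-k}$. For any $\alpha$, the two intervals of integration together cover that gap. Hence
$$g_\theta(\alpha)+g_{\theta'}(\alpha)\ge\delta_k\omega_k/8\ge9\,\epsilon_{T_k}T_k^{-1/2}.$$
Finally, $f'(\theta')-f'(\theta)=\delta_k$. The two versions of arm 2 therefore differ by moving mass $\delta_k/4$ between atoms of mass at least $\frac18$ and $\frac12$. This gives $\chi^2\le\frac{10}{16}\delta_k^2\le1/T_k$. Lemma 4 with $a_T=\epsilon_TT^{-1/2}$ completes the proof. ∎
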